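# A FINITE-GRID PROOF OF THE LIMIT THEOREM FOR THRESHOLDS ESTIMATED FROM A MIXTURE WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We give a short proof of the theorem of Ivan'ko and Maĭboroda that the minimal empirical risk threshold, built from a mixture with varying concentrations, converges at the rate $N^{-1/3}$ with a Chernoff limit law. The estimator is rounded to a finite grid, where the ordinary central limit theorem applies. No chaining, convergence in a function space, or argmin continuity theorem is needed. The same moment inequality gives the $N^{-2/5}$ limit law of the empirical Bayes threshold under an additional regularity condition. We show that this law can fail if the condition is omitted.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62G20, 60F05.

*Key words and phrases.* Minimal empirical risk, cube root asymptotics, symmetrization, empirical Bayes classification, mixtures with varying concentrations.

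## 1. Introduction

Suppose that an object is to be assigned to one of two classes on the basis of a single measurement $\xi$. The simplest rules compare the measurement with a threshold:

$$g_t(\xi)=\begin{cases}1&\text{if }\xi\le t,\\ 2&\text{if }\xi>t.\end{cases}\tag{1}$$

A screening test, for instance, is declared positive when the level of a marker is above a cutoff. The threshold $t^B$ with the least probability of error is unknown and has to be estimated from a learning sample.

Ivan'ko and Maĭboroda [3] study samples in which only the probabilities that each member belongs to either class are known. Their central result [3, Theorem 3.3] is that the error of the minimal empirical risk estimator, multiplied by $N^{1/3}$, converges in distribution to the point of minimum of a Wiener process with a parabolic drift. They contrast it with the rate $N^{-2/5}$ of the empirical Bayes estimator [3, Theorem 3.4].

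The first of these limit laws goes back to [1]. For correctly classified samples it is derived in [6, 7] from the general theorem of [4]. The usual proof has three main parts: a theorem on the rate of convergence, a functional limit theorem for the rescaled risk, and a continuity theorem for the point of minimum. The first two rest on chaining; see [11, Sections 2.11 and 3.2] or the recent exposition [10]. The argument in [3] has the same three parts, with Billingsley's fluctuation inequalities in place of entropy bounds.

We replace all three by one rounding argument. A single union bound controls the oscillations of the centered empirical risk on the cells of a grid. On the resulting event the estimator lies in one of finitely many cells. Moving it to the end of its cell nearer to $t^B$ does not increase the true risk and hardly changes the random part. The problem then concerns a random vector of fixed dimension.

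The ingredients are classical. Symmetrization for weighted empirical distribution functions of nonidentically distributed variables, as in Lemma 4.1, is used in [5]. The shift argument in Lemma 4.2 is adapted from [2, 9]. Integration by parts against a kernel of bounded variation goes back to [8]. The contribution of this paper is the rounding argument that makes these elementary tools sufficient.

## 2. The setting of the problem

We keep the model of [3]. The two classes have known prior probabilities $p_1,p_2$ and unknown distributions $H_1,H_2$ with continuous densities $h_1,h_2$. Rule (1) errs with probability

$$L(t)=p_1(1-H_1(t))+p_2H_2(t),$$

and $L'=u$, where $u=p_2h_2-p_1h_1$.

For every $N$ the observations $\xi_1,\dots,\xi_N$ are independent and

$$\mathsf P\{\xi_j<x\}=w_jH_1(x)+(1-w_j)H_2(x),$$

with known concentrations $w_j\in[0,1]$. All quantities indexed by $j$ may also depend on $N$. Put

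$$s_N^k=\frac1N\sum_{j=1}^N (w_j)^k,\qquad \Delta_N=s_N^2-(s_N^1)^2,$$

$$a_j^1=\frac{(1-s_N^1)w_j+s_N^2-s_N^1}{\Delta_N},\qquad a_j^2=\frac{s_N^2-s_N^1w_j}{\Delta_N},\qquad b_j=p_2a_j^2-p_1a_j^1 .$$

Replacing $H_i(t)$ in $L(t)$ by $N^{-1}\sum_ja_j^i\mathbb 1\{\xi_j<t\}$ gives the empirical risk

$$L_N(t)=p_1+\frac1N\sum_{j=1}^Nb_j\mathbb 1\{\xi_j<t\}.$$

Direct substitution shows that $N^{-1}\sum_j b_jw_j=-p_1$ and $N^{-1}\sum_j b_j(1-w_j)=p_2$. Hence $\mathsf EL_N=L$.

For a probability density $K$ and a bandwidth $\kappa_N>0$, the kernel estimator of $u$ is

$$u_N(t)=\frac1{N\kappa_N}\sum_{j=1}^Nb_jK\Big(\frac{t-\xi_j}{\kappa_N}\Big).$$

Let $T_N$ be its set of zeros. The minimal empirical risk and empirical Bayes estimators are

$$\hat t_N^{MER}=\operatorname*{argmin}_{t\in\mathbb R}L_N(t),\qquad \hat t_N^{EBC}=\operatorname*{argmin}_{t\in T_N}L_N(t).$$

*Remark 2.1.* The function $L_N$ takes finitely many values, so it attains its minimum on every nonempty set. The results hold for any measurable choice of the points of minimum. If $T_N$ is empty, $\hat t_N^{EBC}$ is arbitrary.

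## 3. Main results

The following conditions are those of [3].

(A) The function $L$ has a unique point of global minimum $t^B$, and $L(t^B)<\min(p_1,p_2)$.

(B₃) The limits $s^k=\lim_N s_N^k$ exist for $k=1,2,3$, and $s^2-(s^1)^2>0$.

Under (B₃) the $b_j$ are bounded uniformly in $j$ and in large $N$. Each $b_j$ is an affine function of $w_j$ with convergent coefficients, so we can define $r\ge0$ by

$$r^2=\lim_{N\to\infty}\frac1N\sum_{j=1}^Nb_j^2\,\bar h_j,\qquad \bar h_j=w_jh_1(t^B)+(1-w_j)h_2(t^B).\tag{2}$$

Write $f=u'$ and $f_2=-u''$ where these derivatives exist. Let $W$ be a two-sided standard Wiener process, and let $Z$ be the point of minimum of $W(\tau)+\tau^2$ (see Lemma 4.2). Convergence in distribution is denoted by $\Rightarrow$.

**Theorem 3.1.** *Suppose that* (A) *and* (B₃) *hold, that $h_1,h_2$ are differentiable at $t^B$, and that $f(t^B)\ne0$. Then*

$$N^{1/3}\big(\hat t_N^{MER}-t^B\big)\Rightarrow\Big(\frac{2r}{f(t^B)}\Big)^{2/3}Z .$$

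*Remark 3.1.* This contains [3, Theorem 3.3], where continuous differentiability near $t^B$ is assumed. The formula for $r$ printed in [3] has $p_2a_j^2+p_1a_j^1$ in place of $b_j$. That sign is a misprint: the proof in [3] also uses $b_j$.

**Theorem 3.2.** *Suppose that* (A) *and* (B₃) *hold, together with the following conditions:*

(i) *$h_1,h_2$ have bounded second derivatives near $t^B$, and $f(t^B)\neq0$;*

(ii) *$\int zK(z)\,dz=0$, $D^2=\int z^2K(z)\,dz<\infty$, and $d^2=\int K^2(z)\,dz<\infty$;*

(iii) *$\kappa_N=cN^{-1/5}$ with a constant $c>0$;*

(iv) *$K$ is continuous and of bounded variation, and either $h_1,h_2$ are bounded or $|z|^3K(z)\to0$ as $|z|\to\infty$.*

*Then, with $\eta$ a standard Gaussian random variable,*

$$N^{2/5}\big(\hat t_N^{EBC}-t^B\big)\Rightarrow\frac{c^2D^2f_2(t^B)}{2f(t^B)}+\frac{dr}{c^{1/2}f(t^B)}\,\eta .$$

*Remark 3.2.* Condition (iv) is not listed in [3, Theorem 3.4], although the argument there differentiates $u_N$. It holds for the Gaussian and Epanechnikov kernels whatever the densities are. Without it the statement is false, even for infinitely differentiable $K$ and $h_i$; see Remark 4.1. The powers $c^{2/5}$ and $c^{1/10}$ printed in [3] correspond to the bandwidth $(c/N)^{1/5}$.

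## 4. Proof of theorems

Shift the origin so that $t^B=0$, and put $\alpha=f(0)/2$. Since $0$ minimizes $L$ and $f(0)\neq0$, we have $u(0)=0$ and $\alpha>0$. Choose $U=[-\delta,\delta]$ so that

$$u(t)/t\ge\alpha\qquad\text{for }t\in U\setminus\{0\}.\tag{3}$$

Put $X_N=L_N-L$ and $\operatorname{osc}(x;I)=\sup_{s,t\in I}|x(t)-x(s)|$. Throughout, $N$ is large. Constants $C$ do not depend on $N$ or on the integers $m,k$ introduced below.

*Proof of Theorem 3.1.* We begin with a moment inequality and a check that $Z$ is well defined.

**Lemma 4.1.** *Let $I$ be an interval with $H_1(I),H_2(I)\le q$, where $q\ge1/N$. Then*

$$\mathsf E\operatorname{osc}(X_N;I)^6\le C(q/N)^3,$$

*where $C$ depends only on the bound for $|b_j|$.*

*Proof.* Let $S(t)=\sum_jb_j\mathbb 1\{\xi_j\in I,\ \xi_j<t\}$. On $I$, the functions $NX_N$ and $S-\mathsf ES$ differ by a quantity that does not depend on $t$. Thus $N\operatorname{osc}(X_N;I)\le2\sup|S-\mathsf ES|$.

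Let $S'$ be built from an independent copy of the sample, and let $\sigma_j$ be independent fair signs. Multiplying the $j$th term of $S-S'$ by $\sigma_j$ preserves the law of $S-S'$. By Jensen's inequality and the triangle inequality,

$$\mathsf E\sup|S-\mathsf ES|^6\le\mathsf E\sup|S-S'|^6\le2^6\,\mathsf E\sup_t\Big|\sum_j\sigma_jb_j\mathbb 1\{\xi_j\in I,\ \xi_j<t\}\Big|^6 .$$

Condition on the sample, and list the $\nu$ observations that fall in $I$ in increasing order. The last sum is then a partial sum of $\nu$ independent centered terms $\sigma_jb_j$. Doob's inequality bounds the sixth moment of the largest absolute partial sum by $(6/5)^6$ times that of the full sum. By Khintchine's inequality, the sixth moment of the full sum is at most $15(\nu\max_jb_j^2)^3$.

Finally, $\nu$ is a sum of independent indicators with mean $\mu\le Nq$. Hence $\mathsf E\nu^3\le\mu^3+3\mu^2+\mu\le5(Nq)^3$. □

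**Lemma 4.2.** *Almost surely, $W(\tau)+\tau^2$ has exactly one point of minimum.*

*Proof.* The paths of $W$ are continuous and $W(\tau)/\tau\to0$ at infinity. So $W(\tau)+(\tau-y)^2$ has a smallest and a largest point of minimum, $Z^-(y)\le Z^+(y)$.

Let $y>0$. Adding the inequalities that express the minimality of $Z^+(0)$ and of $Z^-(y)$ gives $Z^+(0)\le Z^-(y)$. Since $W$ has stationary increments, $Z^-(y)$ is distributed as $Z^-(0)+y$. Therefore $\mathsf E\arctan Z^+(0)\le\mathsf E\arctan(Z^-(0)+y)$. Letting $y\downarrow0$ yields $Z^+(0)=Z^-(0)$ almost surely. □

*Continuation of the proof of Theorem 3.1.* The function $L$ is continuous, with limits $p_1$ and $p_2$ at $-\infty$ and $+\infty$, and $X_N(-\infty)=0$. Condition (A) and Lemma 4.1 with $I=\mathbb R$ therefore give

$$\inf_{t\notin U}L(t)>L(0),\qquad \sup|X_N|=O_{\mathsf P}(N^{-1/2}).\tag{4}$$

Since $L(\hat t_N^{MER})\le L(0)+2\sup|X_N|$, the variable $\tau_N=N^{1/3}\hat t_N^{MER}$ belongs to $U_N=N^{1/3}U$ with probability tending to 1. This variable minimizes

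$$V_N(\tau)=N^{2/3}\big(L_N(N^{-1/3}\tau)-L_N(0)\big)=Q_N(\tau)+W_N(\tau),$$

where $Q_N=\mathsf EV_N$ and $W_N=V_N-Q_N$. By (3), on $U_N$ we have $Q_N(\tau)\ge\alpha\tau^2/2$, and $Q_N(\tau)$ does not increase as $\tau$ moves towards $0$.

*Rounding.* Fix an integer $m$ so large that $\varepsilon=m^{-1/7}<\alpha/8$, and let

$$\Gamma_m=\{k/m:\ k\in\mathbb Z,\ |k|\le m^2\}.$$

For $k\ge1$, call the two sets $U_N\cap\pm[(k-1)/m,\,k/m]$ the cells of number $k$. Let $\omega_k$ be the larger of the oscillations of $W_N$ on them, an empty cell contributing zero.

Apply Lemma 4.1 with $q=m^{-1}N^{-1/3}\max_U(h_1+h_2)$. For $N\ge N_0(m)$ and all $k$ it gives $\mathsf E\omega_k^6\le CN^4(q/N)^3\le Cm^{-3}$. By Markov's inequality, the event

$$E_N=\big\{\tau_N\in U_N\ \text{ and }\ \omega_k\le\varepsilon\max(1,k/m^2)\text{ for all }k\ge1\big\}$$

satisfies

$$\limsup_{N\to\infty}\mathsf P(E_N^c)\le\frac{C}{m^3\varepsilon^6}\sum_{k\ge1}\min\big(1,\,m^2/k\big)^6\le\frac C{m\varepsilon^6}=C\varepsilon .\tag{5}$$

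Suppose that $E_N$ occurs and that $\tau_N$ lies in a cell of number $k$. If $k>m^2$, then $k\le2m|\tau_N|$, and so

$$|W_N(\tau_N)|\le\omega_1+\dots+\omega_k\le\varepsilon k^2/m^2\le4\varepsilon\tau_N^2<Q_N(\tau_N).$$

This would give $V_N(\tau_N)>0=V_N(0)$, which is impossible. Hence $k\le m^2$ and $\omega_k\le\varepsilon$.

Let $\gamma$ be the end of the cell nearer to $0$. Since $Q_N(\gamma)\le Q_N(\tau_N)$, we obtain

$$\gamma\in\Gamma_m,\qquad|\gamma-\tau_N|\le1/m,\qquad V_N(\gamma)\le V_N(\tau_N)+\varepsilon\le\min_{\Gamma_m}V_N+\varepsilon.\tag{6}$$

*The limit on the grid.* We have

$$W_N(\tau)=N^{-1/3}\sum_jb_j\big(\chi_j(\tau)-\mathsf E\chi_j(\tau)\big),\qquad\chi_j(\tau)=\mathbb 1\{\xi_j<N^{-1/3}\tau\}-\mathbb 1\{\xi_j<0\}.$$

Fix $\tau,\tau'$. Since $h_1,h_2$ are continuous at $0$, uniformly in $j$ we have $\mathsf E\chi_j(\tau)=O(N^{-1/3})$ and

$$N^{1/3}\,\mathsf E\chi_j(\tau)\chi_j(\tau')=\bar h_j\min(|\tau|,|\tau'|)\,\mathbb 1\{\tau\tau'>0\}+o(1).$$

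By (2), the covariances of $W_N$ converge to those of $rW$. The summands are independent and bounded by $CN^{-1/3}$, so Lindeberg's condition holds. Also $Q_N(\tau)\to\alpha\tau^2$. The central limit theorem in $\mathbb R^{\Gamma_m}$ gives

$$V_N|_{\Gamma_m}\Rightarrow V|_{\Gamma_m},\qquad\text{where }V(\tau)=rW(\tau)+\alpha\tau^2 .\tag{7}$$

Put $\lambda=(r/\alpha)^{2/3}$. If $r>0$, then $V(\lambda s)=\alpha\lambda^2\big(\lambda^{-1/2}W(\lambda s)+s^2\big)$. By Lemma 4.2, $V$ has a unique point of minimum $Z_*$, distributed as $\lambda Z$. The same is trivially true if $r=0$.

*Refining the grid.* Let $F\subset\mathbb R$ be closed. Let $F_m$ be the set of vectors $v\in\mathbb R^{\Gamma_m}$ such that $v(\gamma)\le\min v+\varepsilon$ for some $\gamma\in\Gamma_m$ with $\operatorname{dist}(\gamma,F)\le1/m$. This set is closed, so (5)–(7) imply

$$\limsup_{N\to\infty}\mathsf P\{\tau_N\in F\}\le\mathsf P\{V|_{\Gamma_m}\in F_m\}+Cm^{-1/7}.\tag{8}$$

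Almost surely $V$ is continuous and tends to $+\infty$ at infinity, and hence $\min_{\Gamma_m}V\to V(Z_*)$. Suppose that $V|_{\Gamma_m}\in F_m$ for infinitely many $m$. The corresponding points $\gamma_m$ then satisfy $V(\gamma_m)\to V(Z_*)$. Thus $\gamma_m\to Z_*$ and $Z_*\in F$.

Letting $m\to\infty$ in (8) and using Fatou's lemma, we get $\limsup_N\mathsf P\{\tau_N\in F\}\le\mathsf P\{Z_*\in F\}$. Since $F$ is an arbitrary closed set, $\tau_N\Rightarrow\lambda Z$. □

*Proof of Theorem 3.2.* Decrease $\delta$ so that $h_1'',h_2''$ are bounded on $[-2\delta,2\delta]$. Write $\kappa=\kappa_N$ and $\ell=N^{-1/4}$. We show that

$$\sup_U|u_N-u|=o_{\mathsf P}(\ell),\qquad\sup_{|t|\le\ell}\big|N^{2/5}(u_N(t)-u(t))-\zeta_N\big|=o_{\mathsf P}(1),\tag{9}$$

where $\zeta_N$ are random variables with $\zeta_N\Rightarrow c^2D^2u''(0)/2+drc^{-1/2}\eta$.

Assume first that $h_1,h_2$ are bounded. By (ii),

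$$\mathsf Eu_N(t)-u(t)=\int K(z)\big[u(t-\kappa z)-u(t)+\kappa zu'(t)\big]\,dz.\tag{10}$$

For $t\in U$ the bracket is at most $C\kappa^2z^2$ in absolute value. This follows from Taylor's formula if $|\kappa z|\le\delta$, and from the boundedness of $u$ otherwise. So (10) is $O(\kappa^2)$ uniformly on $U$.

Further, $u'(s)=u'(0)+su''(0)+o(s)$ and $\ell=o(\kappa)$. For fixed $z$ the bracket is therefore $\kappa^2z^2u''(0)/2+o(\kappa^2)$, uniformly in $|t|\le\ell$. By dominated convergence, (10) equals $\kappa^2D^2u''(0)/2+o(\kappa^2)$ uniformly in $|t|\le\ell$.

Now let $Y_N=u_N-\mathsf Eu_N$. Condition (iv) gives $K((t-\xi)/\kappa)=\int\mathbb 1\{\xi<t-\kappa z\}\,dK(z)$, whence

$$Y_N(t)=\kappa^{-1}\int X_N(t-\kappa z)\,dK(z).$$

By (4), $\sup|Y_N|=O_{\mathsf P}(N^{-3/10})=o_{\mathsf P}(\ell)$. Lemma 4.1, applied to the translates of $[-\ell,\ell]$, gives

$$\mathsf E\operatorname{osc}(Y_N;[-\ell,\ell])\le C\kappa^{-1}(\ell/N)^{1/2}=O(N^{-17/40})=o(N^{-2/5}).$$

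The variable $N^{2/5}Y_N(0)$ is a sum of independent centered terms bounded by $CN^{-2/5}$. Its variance tends to $d^2r^2/c$, because $\operatorname{Var}K(-\xi_j/\kappa)=\kappa(d^2\bar h_j+o(1))$ uniformly in $j$. By the central limit theorem, (9) holds with $\zeta_N=c^2D^2u''(0)/2+N^{2/5}Y_N(0)$.

If instead $|z|^3K(z)\to0$, replace each observation outside $[-2\delta,2\delta]$ by an independent variable uniform on $[3\delta,4\delta]$. The new component densities are bounded and agree with $h_i$ on $[-2\delta,2\delta]$, which is all that the derivation of (9) used. On $U$ the replacement changes $u_N$ by at most $C\kappa^{-1}\sup_{|z|\ge\delta/\kappa}K(z)=o(\kappa^2)$. So (9) holds in this case too.

By (3) and (9), with probability tending to 1 the continuous function $u_N$ has a zero in $[-\ell,\ell]$ and none in $U\setminus[-\ell,\ell]$. On this event

$$L(\hat t_N^{EBC})\le\max_{|t|\le\ell}L(t)+2\sup|X_N|.$$

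By (4), with probability tending to 1 the estimator lies in $U$, and hence in $[-\ell,\ell]$. Substitute it into (9) and use $u(t)=t(f(0)+o(1))$:

$$N^{2/5}\,\hat t_N^{EBC}\,\big(f(0)+o_{\mathsf P}(1)\big)=-\zeta_N+o_{\mathsf P}(1).$$

The assertion follows, since $f_2=-u''$ and $\eta$ is symmetric. □

*Remark 4.1.* The following example shows that (iv) cannot be omitted. Take $p_1=p_2=1/2$ and $c=1$. Let $w_j=1$ for odd $j$ and $w_j=0$ for even $j$. Let $h_2(x)$ be proportional to $\exp\{-1/(4-(x-1)^2)\}$ on $(-1,3)$ and zero elsewhere, and let $h_1(x)=h_2(-x)$. Then (A), (B₃), and (i) hold with $t^B=0$ and $r>0$. For even $N$ we have $b_j=(-1)^j$.

Put $N_n=2^{10n}$, $z_n=2\cdot4^n$, $M_0=1$, and $M_n=2N_n(1+M_{n-1})$. For $n\ge1$, choose a smooth function $K_n$ supported in $[z_n-1,z_n+1]$ with $0\le K_n\le K_n(z_n)=M_n$. Make it so narrow that $\int(z^2K_n+K_n^2)\,dz\le4^{-n}$. With $\varphi$ the standard Gaussian density, set

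$$K(z)=\theta\varphi(z-\beta)+\sum_{n\ge1}K_n(z),$$

where $\theta\in(0,1)$ and $\beta$ give total mass 1 and mean 0. This kernel is infinitely differentiable and satisfies (ii).

Let $N=N_n$, so that $\kappa=4^{-n}$, and let $I_N=[N^{-1/3},N^{-1/3}+N^{-1/2}]$. Since $h_1(-2)>0$, with probability tending to 1 some odd $j$ has $t=\xi_j+2\in I_N$. At this $t$, the $j$th term of $N\kappa u_N(t)$ is at most $-M_n$. Each positive term comes from an observation exceeding $-1$, so its argument is below $z_n-1$ and its value is at most $1+M_{n-1}$. Hence $u_N(t)<0$.

On the other hand, $u_N(N^{-1/3})$ has mean $(f(0)+o(1))N^{-1/3}$ by (10), and variance $O(N^{-4/5})$. It is therefore positive with probability tending to 1. Thus $\mathsf P\{T_N\cap I_N\ne\varnothing\}\to1$.

By Lemma 4.1 and Taylor's formula for $L$, the quantity $V_N(N^{1/3}t)$ equals $V_N(1)+o_{\mathsf P}(1)$ uniformly on $I_N$, and is $o_{\mathsf P}(1)$ uniformly in $|t|\le N^{-3/8}$. Consequently, along $N=N_n$,

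$$\liminf\mathsf P\big\{|\hat t_N^{EBC}|>N^{-3/8}\big\}\ge\mathsf P\{rW(1)+\alpha<0\}>0 .$$

So the sequence $N^{2/5}\hat t_N^{EBC}$ is not even bounded in probability.

## 5. Concluding remarks

The cube root limit law follows from the inequalities of Doob and Khintchine, the finite-dimensional central limit theorem, and elementary properties of the Wiener process. The rate $N^{-1/3}$ need not be established in advance, because the one event $E_N$ both excludes the distant cells and controls the rounding error on the near ones. The mixture structure enters only through the boundedness of the weights, the identity $\mathsf EL_N=L$, the local behavior of the densities, and the limit (2). The argument does rely on the order of the real line, both in Lemma 4.1 and in rounding towards $t^B$, so it does not replace the general theory of [4] for multidimensional parameters.
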